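\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\title{One-Class Attribution for Learned Finite-Valued Decisions:\\
Grid Rank, Optimal List Size, and Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}

An audit that learns only from sound runs of an agent is asked, when a run fails, to name an operation at fault. An early error can lead the run to inputs where the fitted model cannot be trusted, so the audit may have to report several suspects. This paper asks how many. We consider known workflows with discrete outputs and a known failure event, in which some operations are finite-valued decisions made by an unknown mechanism from a given learnable class. A list size is sufficient if, at every fixed horizon and in the worst case over workflows, the probability that a run fails and the list contains no error vanishes as sound runs accumulate and their failure rate tends to zero. With one error, the smallest sufficient size is exactly $D+1$, where $D$ is a combinatorial rank of the class, a version of the dp-rank of model theory. With at most $k$ errors it lies between $D+1$ and $kD+1$, and the coefficient $k$ cannot be lowered in general. For deterministic classes, some finite list suffices exactly when the Natarajan dimension is finite, and one suspect suffices exactly when the star number is finite. With one error and $d$-dimensional inputs, the answer is $\lfloor d/2\rfloor+1$ for binary linear rules and $d+1$ for ReLU networks of any fixed architecture with at least two units per hidden layer. For such networks and at most $d+1$ operations, no amount of sound data improves on random guessing in the worst case. The upper bounds are statistical and do not supply an efficient algorithm.

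\end{abstract}

\section{Introduction}

Language-model agents carry out long sequences of operations with little supervision. When a run ends in failure, a reviewer needs to know where to look. Labelled failures are expensive, while sound runs accumulate in ordinary use. This has led to one-class audits, which fit a model to sound trajectories and use it to select suspects in a failed one (Yeh et al., 2026).

The obstacle is that an error changes the inputs of later operations. Suppose one operation selects a cohort and the next makes a decision about it, and the decision is one that no sound run has produced. The decision may be wrong. It may also be the correct response to an exceptional cohort that the first operation should not have selected. If there are many cohorts, the sound runs may not settle the matter, even though they determine a model that is accurate on almost every input. Hassoon and Dredze (2026), who developed a statistical theory of these audits, handle this situation through assumptions on the model outside its training support.

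This paper determines what can be attributed when the only knowledge about unvisited inputs is that the true mechanism belongs to a given class. The audit reports a list of operations, and it succeeds if the list contains an error. We treat known workflows with discrete outputs and a known failure event, in which the learned decisions take finitely many values. We ask for the shortest list whose worst-case miss probability vanishes at every fixed horizon, as the number of sound runs grows and their failure rate tends to zero.

For a learnable class and a single error, the answer is exactly $D+1$ (Theorem 1). Here $D$, the grid rank, counts how many independent families of rare exceptions the class can express. With $k$ errors, $kD+1$ suspects suffice, even when the errors are chosen adaptively and with knowledge of the calibration data. The coefficient $k$ is the best possible in general (Proposition 1). These list sizes do not depend on the horizon.

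The rank can be computed for standard classes. For ReLU networks of a fixed architecture with at least two units per hidden layer, it equals the input dimension, whatever the number of parameters (Proposition 2). Hassoon and Dredze argued from a slow convergence rate that dimension limits an audit more than sample size does. In the present model that conclusion takes an exact form. With one error, each input dimension costs one additional suspect, and no sample size removes the cost. The errors responsible are large: they turn a nearly certain success into a nearly certain failure.

Part I defines the rank and proves the bounds on list size. Part II relates the rank to classical dimensions, computes it, and gives a polynomial sample bound for deterministic classes with longer lists. All proofs are in Appendix A.

\subsection{Related work}

Zhang et al.\ (2025) introduced a benchmark for step-level failure attribution. Yeh et al.\ (2026) proposed the one-class formulation, and Nguyen-Thanh et al.\ (2026) learn from failures without step labels. From Hassoon and Dredze (2026) we adopt the description of an error as a predictable replacement of one transition law. Their confusability floor uses the fact that a small corruption can imitate an unobserved feature of Lipschitz dynamics. Our lower bound also exploits unobserved features, but it makes many locations confusable at once and is matched for every learnable class.

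The closest mathematical predecessor is Alon et al.\ (2022). When the prescribed behavior of $N$ players is known and fails with probability below $\varepsilon$, they identify a single deviator with error at most $2\sqrt{(N-1)\varepsilon}$. A recent preprint (arXiv:2612.40161) gives a bound without the factor $N-1$. We borrow two ideas from Alon et al.: the use of minimax duality, and the observation that likelihood ratios of deviations by different players multiply to that of a joint deviation. In our problem the prescribed behavior is unknown. The new step uses the product identity to turn the failure of every short list into a combinatorial configuration inside the model class.

In root cause analysis, Orchard et al.\ (2025) emphasize that anomalies force models to be evaluated where data are scarce. They obtain shortlists for a single root cause in polytrees under a typicality condition on anomaly scores. We impose no such condition and characterize the list size through the class.

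The configuration that defines our rank is known in model theory. For binary deterministic classes it is the single-formula case of the ict-pattern of Shelah (2014), which defines dp-rank. Bounding its depth by counting cells is also standard there (Dolich, Goodrick and Lippel, 2011). Depth one gives the stars of Hanneke and Yang (2015), and the rank-zero case of our argument resembles perfect selective classification (El-Yaniv and Wiener, 2010). List learning (Charikar and Pabbaraju, 2023) concerns lists of labels for inputs from the training distribution, which is a different problem. We know of no earlier connection between dp-rank and attribution.

\bigskip\begin{center}\large\textbf{Part I: The optimal list size}\end{center}\medskip

\section{Setting}

\subsection{Mechanisms, workflows, and errors}

A \emph{mechanism} $\pi$ assigns to each context $z$ in a set $\mathcal{Z}$ a law $\pi(\cdot\mid z)$ on a finite set $\Y$, where $|\Y|\ge2$. It is \emph{deterministic} if all these laws are point masses, and we then write $\pi(z)$ for its output. We write $[g]=\{1,\ldots,g\}$ and $\TV$ for total variation distance.

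A \emph{workflow} of horizon $T$ generates a trajectory $x=(x_0,\ldots,x_T)$ whose coordinates lie in countable sets. The question $x_0$ has an arbitrary law. At each history $h=x_{<t}$, operation $t$ is one of two kinds. A \emph{routine} operation has a law specified by the workflow. A \emph{call} has law $\pi(\cdot\mid z(h))$, where the context $z(h)$ is specified by the workflow and may, for example, be an embedding of the history. Let $K^\pi(\cdot\mid h)$ denote the resulting kernel and $P_\pi$ the law of a sound trajectory. The workflow also specifies a set $F$ of failed trajectories.

A \emph{plan} $\sigma$ is a partial map from histories to outputs. Wherever it is defined, it overrides the sound kernel. Its set of errors is
\[I=I_\sigma(x)=\{t\in[T]:\sigma\text{ is defined at }x_{<t}\},\]
and the law of the run given $x_0$ is
\[Q_{\pi,\sigma}(x)=\prod_{t\in I}\mathbf{1}\{x_t=\sigma(x_{<t})\}\prod_{t\notin I}K^\pi(x_t\mid x_{<t}).\]
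Operations outside $I$ are \emph{benign}. A randomized predictable corruption becomes a random plan when its private randomness is drawn in advance.

\subsection{Assumptions}

The first three assumptions define the problem. The fourth is needed only for upper bounds.

\textbf{(A1) Known workflow and class.} The auditor knows the workflow, including $F$, and a class $\Pi$ containing $\pi$. It does not know $\pi$ or the law of the question.

\textbf{(A2) Sound calibration.} The auditor receives $n$ independent trajectories from $P_\pi$, and $P_\pi(F)\le\varepsilon$.

\textbf{(A3) Predictable errors.} The audited run has a fresh question and follows $Q_{\pi,\sigma}$, where $|I_\sigma(x)|\le k$ for all $x$ and $k\ge1$. The plan may be random and may depend on $\pi$, the question, and the calibration data.

\textbf{(A4) Learnability.} For each $T$ there are positive numbers $\rho_n\to0$ with the following property. In every workflow of horizon $T$, some estimator $\hat\pi\in\Pi$ satisfies $\mathbb{E}\,\TV(P_{\hat\pi},P_\pi)\le\rho_n$ for all $\pi\in\Pi$ and all question laws. Both trajectory laws here use the true question law.

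Assumption (A4) requires accuracy only on sound runs. It holds for deterministic classes of finite Natarajan dimension, and whenever each class $\{z\mapsto\pi(y\mid z):\pi\in\Pi\}$ has finite pseudo-dimension (Appendix A.6).

\subsection{Miss probability}

An auditor $\psi$ sees the calibration data and the audited run, and reports a possibly randomized set of at most $L$ operations. Define
\[\Risk(n,\varepsilon,T,k,L)=\sup_{\text{workflows}}\ \inf_{\psi}\ \sup\ \mathbb{P}\big(x\in F,\ \psi\cap I=\varnothing\big),\]
where the inner supremum is over the mechanisms, question laws and plans allowed by (A1)--(A3). A sound run that fails contains no error to report, so this quantity can be expected to vanish only as $\varepsilon\to0$. The \emph{optimal list size} is
\[L_k(\Pi)=\min\Big\{L\ge1:\ \inf_{n\ge1,\ \varepsilon>0}\Risk(n,\varepsilon,T,k,L)=0\text{ for every }T\Big\},\]
with $\min\varnothing=\infty$. By monotonicity, the infimum is the limit as $n\to\infty$ and $\varepsilon\to0$.

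\section{Grid rank}

A \emph{grid} of depth $r\ge1$, width $g$, strength $\gamma$ and tolerance $\lambda$ consists of an output $y$, contexts $z_u$ for $u\in[g]^r$, and mechanisms $\pi_0,\pi_{ji}\in\Pi$ for $j\in[r]$ and $i\in[g]$, such that
\begin{align*}
\pi_0(y\mid z_u)&\le\lambda&&\text{for all }u,\\
\pi_{ji}(y\mid z_u)&\ge\gamma&&\text{if }u_j=i,\\
\TV\big(\pi_{ji}(\cdot\mid z_u),\pi_0(\cdot\mid z_u)\big)&\le\lambda&&\text{if }u_j\ne i.
\end{align*}
Thus $\pi_{ji}$ behaves like $\pi_0$ except on one slice of the grid, where it makes an exception. We call $\pi_{j1},\ldots,\pi_{jg}$ the $j$th row. For deterministic classes and $\gamma>0$, $\lambda<1$, the conditions say that $\pi_0(z_u)\ne y$, and that $\pi_{ji}(z_u)$ equals $y$ if $u_j=i$ and equals $\pi_0(z_u)$ otherwise.

The \emph{grid rank} $D$ of $\Pi$ is the supremum of the depths $r$ for which, at some fixed strength $\gamma>0$, grids exist with every width and every positive tolerance. If there is no such depth, $D=0$. Fixing one coordinate of a grid gives a grid of smaller depth, so every depth up to $D$ has this property.

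\textbf{Theorem 1 (optimal list size).} Assume (A1)--(A4), and let $D\in\{0,1,\ldots,\infty\}$ be the grid rank of $\Pi$. Then
\[L_1(\Pi)=D+1,\qquad\text{and}\qquad D+1\le L_k(\Pi)\le kD+1\quad\text{for every }k\ge1.\]

The theorem combines Theorems 2 and 3 below. In particular, whether a single suspect suffices does not depend on $k$. It suffices exactly when $D=0$.

\section{Confusable operations}

\textbf{Theorem 2 (lower bound).} Assume (A1)--(A3). Suppose $\Pi$ has grids of depth $r$ and strength $\gamma$ with every width and every positive tolerance. Then, for all $n$, all $\varepsilon>0$, all $k\ge1$ and all $T\ge r+1$,
\[\Risk(n,\varepsilon,T,k,L)\ \ge\ \gamma\Big(1-\frac{L}{r+1}\Big).\]

In the construction (Appendix A.1), $r$ routine operations choose the coordinates of $u$, and a call is then made at $z_u$. An output of $y$ has $r+1$ explanations. Either the call was wrong, or, for some $j$, the true mechanism makes an exception on the slice that operation $j$ selected. The calibration data are unlikely to visit that slice. Each explanation involves a single error, which produces a fixed output at a fixed position.

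\section{Sufficiency of short lists}

The two lemmas of this section concern a process with known kernels, countable outputs and finitely many operations. Its paths are denoted by $\omega$, its sound law by $P$, and its law under a plan by $Q_\sigma$.

\subsection{Known rare events}

\textbf{Lemma 1.} For every set $E$ of paths there is a rule naming at most one operation such that, for every plan with at most $k$ errors,
\[Q_\sigma(\omega\in E,\text{ no error is named})\le(k+1)\,P(E)^{1/(2k+1)}.\]

The rule looks for a large jump in the conditional probability of $E$, a quantity familiar from rollout-based step labelling (Wang et al., 2024). The lemma is an elementary auxiliary bound in the spirit of Alon et al.\ (2022), and its exponent is not optimized.

\subsection{Unknown rare events}

The set of inputs on which the fitted model is wrong is rare, but the auditor does not know it. The union of all plausible such sets may have probability one, in which case Lemma 1 gives nothing. The next lemma supplies one list that works for all of them.

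For each $\theta$ in an arbitrary index set, let $A_\theta$ and $S_\theta$ be sets of paths with $P(S_\theta)\le\eta$. Given an array $(\theta_{ji})_{j\in[r],\,i\in[g]}$, call $u\in[g]^r$ \emph{witnessed} if some path lies in $A_{\theta_{ju_j}}$ for every $j$ and in none of the sets $S_{\theta_{ji}}$ with $i\ne u_j$.

\textbf{Lemma 2 (short lists or grids).} Let $r,g\ge1$ and $\alpha\in(0,1)$. Suppose that one of the following holds.

(a) $rg^{r+1}\eta<\alpha^{(r+2)g^r}$, and in no array is every $u$ witnessed.

(b) $r(g-1)\eta\le\alpha^2/2$, and in every array fewer than $\alpha^{r+2}g^r/2$ indices $u$ are witnessed.

If $r=1$, then $P(\bigcup_\theta A_\theta)\le\alpha^2$. If $r\ge2$, there is a randomized list $J$ of at most $k(r-1)$ operations, chosen from the path alone, such that
\[Q_\sigma(\omega\in A_\theta,\ J\cap I=\varnothing)\le2\alpha\]
for every $\theta$ and every plan with at most $k$ errors.

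The proof is in Appendix A.3. If every short list fails, duality gives a prior under which many paths have $r$ explanations with disjoint errors. Plans with disjoint errors can be executed together. It follows that $r$ explanations drawn \emph{independently} from the prior share a path with probability bounded below, and a random array of explanations then contains a grid.

\subsection{The audit}

\textbf{Theorem 3 (upper bound).} Assume (A1)--(A4) and $D<\infty$. For every $T$ and $k$,
\[\Risk(n,\varepsilon,T,k,kD+1)\to0\qquad\text{as }n\to\infty\text{ and }\varepsilon\to0.\]

The audit (Appendix A.4) fits $\hat\pi$ and finds the first call whose output is very unlikely under it. If there is none, it applies Lemma 1 to $F$. If there is one, then with high probability either that call is an error or the run has reached an input where $\hat\pi$ is wrong. When $D\ge1$, the audit reports the call together with the $kD$ earlier operations given by Lemma 2. When $D=0$, the union of the doubtful inputs is itself rare, and one suspect is enough.

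\textbf{Proposition 1 (the coefficient $k$).} For all $k\ge2$ and $m\ge1$ there is a binary deterministic class with
\[D\le m-1+\binom{2k-1}{k}\qquad\text{and}\qquad L_k\ge km+1.\]

For these classes $L_k/D\to k$ as $m\to\infty$. Several errors can therefore require a longer list than one error, although the list has to contain only one of them.

\bigskip\begin{center}\large\textbf{Part II: Model classes and sample sizes}\end{center}\medskip

\section{Computing the rank}

\subsection{Deterministic classes}

The \emph{Natarajan dimension} of a deterministic class is the largest number of contexts, each equipped with two distinct outputs, on which the class realizes every choice between those outputs. For binary classes it is the VC dimension. The \emph{star number} is the largest $g$ for which there are $\pi_0,\ldots,\pi_g\in\Pi$ and $z_1,\ldots,z_g$ with $\pi_i(z_l)\ne\pi_0(z_l)$ exactly when $i=l$.

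\textbf{Corollary 1.} Assume (A1)--(A3), let $\Pi$ be deterministic, and fix $k\ge1$. The conclusions of Theorem 1 hold without assuming (A4). Moreover:

(i) $L_k(\Pi)<\infty$ if and only if the Natarajan dimension is finite.

(ii) $L_k(\Pi)=1$ if and only if the star number is finite.

For deterministic classes, the usual condition for learning to predict is thus also the condition for attribution by a list of bounded length. Attribution to a single operation requires more.

\subsection{Linear rules and neural networks}

\textbf{Proposition 2 (input dimension).} Let $\mathcal{Z}=\mathbb{R}^d$. The following classes, with unrestricted weights and biases, satisfy (A4).

(i) Binary linear rules, with threshold or logistic output, have grid rank $\lfloor d/2\rfloor$.

(ii) Fully connected ReLU networks of a fixed architecture, with argmax or softmax output, have grid rank $d$, provided there is at least one hidden layer and each has at least two units. Ties in the argmax are broken in a fixed order.

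\begin{center}\begin{tabular}{lcc}\hline
Class & Grid rank & Optimal list size, one error\\ \hline
Thresholds on the line & $0$ & $1$\\
Linear rules in the plane & $1$ & $2$\\
Linear rules on $\mathbb{R}^d$ & $\lfloor d/2\rfloor$ & $\lfloor d/2\rfloor+1$\\
ReLU networks on $\mathbb{R}^d$, as in (ii) & $d$ & $d+1$\\
\hline\end{tabular}\end{center}

\textbf{Corollary 2 (short runs).} For the networks in Proposition 2(ii), if $L\le T\le d+1$, then $\Risk(n,\varepsilon,T,1,L)\ge1-L/T$ for every $n$ and every $\varepsilon>0$.

A uniformly random list misses a given error with probability $1-L/T$. In this range, sound trajectories give no worst-case advantage over guessing. If $\pi$ were known, Lemma 1 would find the error with one suspect and miss probability at most $2\varepsilon^{1/3}$.

\section{Polynomial sample sizes}

The proof of Theorem 3 gives slow rates. For deterministic classes, a longer list gives a rate whose exponents do not depend on the class.

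\textbf{Theorem 4 (finite samples).} Assume (A1)--(A3). Let $\Pi$ be deterministic, with Natarajan dimension $N<\infty$. Suppose that, for each $y$ and each $m\ge1$, any $m$ sets of the form $\{z:\pi(z)=y\}$ divide $\mathcal{Z}$ into at most $(Cm)^v$ nonempty cells, where $C\ge1$ and $v$ is a positive integer. Then
\[\Risk(n,\varepsilon,T,k,2kv)\ \le\ (k+1)(\varepsilon+\rho_n)^{1/(2k+1)}+5\,T|\Y|\,(Cv^2)^{1/6}\rho_n^{1/12},\]
where $\rho_n=c_0(N+1)\log(2nT|\Y|)/n$ for a universal constant $c_0$.

Linear threshold rules on $\mathbb{R}^d$ satisfy the hypothesis with $N=d+1$, $C=2$ and $v=d$. With one error, lists of size $2d$ therefore reach miss probability $2\varepsilon^{1/3}+\delta$ from a number of trajectories polynomial in $d$, $T$ and $1/\delta$. By Theorem 2, lists of size $\lfloor d/2\rfloor$ are insufficient at every sample size.

\section{Limitations}

Four restrictions should be kept in view.

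First, the learned decisions take finitely many values, the class contains the truth, and the routine operations and failure event are known. These conditions strengthen the lower bound but restrict the upper bounds. Learned continuous transitions, including the Gaussian bridge of Hassoon and Dredze, are not covered.

Second, the results concern the worst case over workflows, and a particular workflow may admit a shorter list. Theorem 1 is asymptotic at each fixed horizon. For stochastic classes, its proof requires $\varepsilon$ and the estimation error to be exponentially small in $T$.

Third, Lemma 2 obtains its list from a minimax theorem. We do not give an efficient way to compute it.

Fourth, for $k\ge2$ and $D\ge1$ the optimal list size is determined only within a factor $k$. Its exact value for linear rules and networks remains open. The list is guaranteed to contain one error, and it need not contain the others.

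\appendix

\section{Proofs}

\subsection{Theorem 2}

Take a grid with $\xi:=1/g+\lambda$ so small that $\xi+\lambda\le\varepsilon$. Let the question be constant. Operations $1,\ldots,r$ are routine and draw $u_1,\ldots,u_r$ independently and uniformly from $[g]$. Operation $r+1$ is a call at $z_u$, and any later operations are constant. Put $F=\{x_{r+1}=y\}$. Then $P_{\pi_0}(F)\le\lambda$ and $\TV(P_{\pi_{ji}},P_{\pi_0})\le\xi$, so every mechanism of the grid satisfies (A2).

Consider $r+1$ scenarios. In scenario $j\le r$, draw $i$ uniformly from $[g]$, let the truth be $\pi_{ji}$, and force operation $j$ to output $i$. In scenario $r+1$, let the truth be $\pi_0$ and force the call to output $y$. In scenario $j$ the error set is $\{j\}$.

Replace the calibration data in every scenario by an independent sample from $P_{\pi_0}$. This changes each probability by at most $n\xi$. The data now have the same law in all scenarios and are independent of the audited run. In every scenario, each failed run $(u,y)$ has probability at least $\gamma g^{-r}$. Any list omits at least $r+1-L$ of the first $r+1$ operations. The miss probability in the original scenarios therefore averages at least
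\[\gamma\Big(1-\frac{L}{r+1}\Big)-n\xi.\]
The worst case is at least this average. Let $g\to\infty$ and $\lambda\to0$. $\square$

\subsection{Lemma 1}

Let $V_t$ be the probability of $E$ when the process is continued soundly from its first $t$ outputs, and put $p=V_0$. The case $p=1$ is trivial. If $p=0$, name the first $t$ with $V_t>0$. It exists on $E$ and is almost surely an error.

Otherwise put $a=p^{1/(2k+1)}$ and $M_t=\max_{s\le t}V_s$, and name the first $t$ with $M_t\ge M_{t-1}/a$. The errors divide the path into at most $k+1$ stretches of benign operations. Each stretch begins at a stopping time, and $V$ is a nonnegative martingale along it because errors are predictable. By the maximal inequality (Ville, 1939), a given stretch multiplies $M$ by at least $1/a$ with probability at most $a$.

Suppose that no stretch does so. Then no benign operation is named. On $E$, the total growth of $M$ is $a^{-(2k+1)}$, so the errors together multiply it by more than $a^{-k}$. One of them multiplies it by more than $1/a$, and hence an error is named. $\square$

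\subsection{Lemma 2}

Suppose the conclusion fails. We first construct a discrete probability measure $\nu$ on hypotheses $H$, each carrying an index $\theta(H)$, a set $G$ of paths with $P(G)\ge\alpha^2$, and a measure $\mu$ on tuples $(H_1,\ldots,H_r,\omega)$ such that:

(i) the marginal of $(H_1,\ldots,H_r)$ is at most $\nu^{\otimes r}$;

(ii) the marginal of $\omega$ equals $\alpha^rP(\,\cdot\cap G)$;

(iii) on the support of $\mu$, we have $\omega\in A_{\theta(H_j)}$ for every $j$.

\emph{The case $r=1$.} Take $G=\bigcup_\theta A_\theta$. For each $\omega\in G$ choose $\theta(\omega)$ with $\omega\in A_{\theta(\omega)}$. Let $\nu$ be the law of $\theta(\omega)$ under $P(\cdot\mid G)$, and put $\mu(\theta(\omega),\omega)=\alpha P(\omega)$.

\emph{The case $r\ge2$: duality.} A hypothesis is a pair $H=(\theta,\sigma)$, where $\sigma$ has at most $k$ errors. Write $A_H$, $Q_H$ and $I_H$ for the corresponding objects. Randomized list rules form a countable product of simplices, which is compact and convex. For each $H$ the miss probability is affine in the rule. It is also continuous, being a uniformly convergent sum over paths. The supremum over $H$ thus attains its minimum, and that minimum exceeds $2\alpha$. By the minimax theorem (Fan, 1953), some finitely supported prior $\nu$ has Bayes risk above $2\alpha$. That is, $\sum_\omega m(\omega)>2\alpha$, where
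\[m(\omega)=\min_{|J|\le k(r-1)}\ \sum_H\nu(H)\,Q_H(\omega)\,\mathbf{1}\{\omega\in A_H,\ I_H(\omega)\cap J=\varnothing\}.\]
If $P(\omega)=0$, some output along $\omega$ has sound probability zero. That operation belongs to $I_H(\omega)$ whenever $Q_H(\omega)>0$, so $m(\omega)=0$.

\emph{Executing plans together.} Call $(H_1,\ldots,H_r,\omega)$ compatible if $P(\omega)>0$, the path lies in every $A_{H_j}$, and the sets $I_{H_j}(\omega)$ are pairwise disjoint. On compatible tuples define
\[\mu_0(H_1,\ldots,H_r,\omega)=P(\omega)^{1-r}\prod_{j=1}^r\nu(H_j)\,Q_{H_j}(\omega),\]
and put $\mu_0=0$ elsewhere. Let $\sigma^\ast$ be the plan that, at each history, follows the first of the $r$ plans defined there. Whenever $\mu_0>0$,
\[P(\omega)^{1-r}\prod_{j=1}^rQ_{H_j}(\omega)=Q_{\sigma^\ast}(\omega).\]
Indeed, the sound factor of an operation that no plan overrides occurs $r$ times in the product and survives once. The factor of an operation that one plan overrides occurs $r-1$ times and cancels. Since $Q_{\sigma^\ast}$ is a probability law, $\mu_0$ satisfies (i).

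Now fix $\omega$ with $P(\omega)>0$, and sum $\mu_0$ over $H_r$, then $H_{r-1}$, and so on. At each stage, the earlier hypotheses have at most $k(r-1)$ errors in total, so the sum contributes a factor of at least $m(\omega)$. The marginal of $\omega$ under $\mu_0$ is therefore at least $m(\omega)^rP(\omega)^{1-r}$. In particular, these quantities sum to at most one.

Put $G=\{\omega:P(\omega)>0,\ m(\omega)\ge\alpha P(\omega)\}$. Paths outside $G$ contribute at most $\alpha$ to $\sum m$. H\"older's inequality gives
\[\alpha<\sum_{\omega\in G}m(\omega)\le\Big(\sum_{\omega\in G}m(\omega)^rP(\omega)^{1-r}\Big)^{1/r}P(G)^{(r-1)/r}\le P(G)^{1/2}.\]
On $G$ the marginal of $\omega$ under $\mu_0$ is at least $\alpha^rP(\omega)$. Multiplying $\mu_0$ by a suitable function of $\omega$ with values in $[0,1]$ gives a measure $\mu$ satisfying (i)--(iii).

\emph{A random array.} Draw $H_{ji}$ independently from $\nu$, and write $H_u=(H_{1u_1},\ldots,H_{ru_r})$. Given the array, and independently for each $u$, draw $\omega_u$ from the subprobability $\mu(H_u,\cdot)/\nu^{\otimes r}(H_u)$. With the remaining probability, leave $\omega_u$ undefined. Let $f(H_u)$ be the conditional probability that it is defined. By (ii), $\mathbb{E}f=\alpha^rP(G)\ge\alpha^{r+2}$. If $i\ne u_j$, then $\omega_u$ is independent of $H_{ji}$, so
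\begin{equation}
\mathbb{P}\big(\omega_u\text{ is defined and lies in }S_{\theta(H_{ji})}\big)\le\alpha^r\eta.\label{clash}
\end{equation}

Under (b), property (iii) and \eqref{clash} show that each $u$ is witnessed with probability at least $\alpha^r(\alpha^2-r(g-1)\eta)\ge\alpha^{r+2}/2$. Some array then has at least $\alpha^{r+2}g^r/2$ witnessed indices, a contradiction.

Under (a), we use the convexity argument behind the box theorem of Erd\H{o}s (1964):
\[\mathbb{E}\prod_{u\in[g]^r}f(H_u)\ \ge\ (\mathbb{E}f)^{g^r}.\]
To verify it, condition on all rows but the last. The product splits into $g$ independent and identically distributed factors. By Jensen's inequality, its expectation is at least the $g$th power of the expectation with only one entry in that row. Repeating this for each row proves the inequality.

Thus all the paths $\omega_u$ are defined with probability at least $\alpha^{(r+2)g^r}$. The union of the events in \eqref{clash} has probability at most $rg^{r+1}\eta$, which is smaller. In some array every $u$ is therefore witnessed, again a contradiction. $\square$

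\subsection{Theorems 3 and 1}

Put $r=D+1$ and fix $\gamma\in(0,1]$. By the definition of $D$, there are $g$ and $\lambda\in(0,1)$ for which $\Pi$ has no grid of depth $r$, width $g$, strength $\gamma$ and tolerance $\lambda$. Fix $\alpha\in(0,1)$. Write $\rho=\rho_n$ and $\eta=2\sqrt\rho/\lambda$, and take $n$ so large that $rg^{r+1}\eta<\alpha^{(r+2)g^r}$.

\emph{Plausible mechanisms.} Condition on the calibration data, the question and the plan. Let $\hat P=P_{\hat\pi}(\cdot\mid x_0)$ and
\[\Theta=\big\{\theta\in\Pi:\TV\big(P_\theta(\cdot\mid x_0),\hat P\big)\le\sqrt\rho\big\}.\]
The auditor knows both objects. By (A4) and Markov's inequality, $\pi\in\Theta$ except with probability $\sqrt\rho$.

Say that a call is \emph{surprising} if its output has probability at most $\lambda$ under $\hat\pi$. Every history $h$ without a surprising call satisfies
\begin{equation}
Q_{\pi,\sigma}(h)\le\Lambda\,Q_{\hat\pi,\sigma}(h),\qquad\Lambda=\lambda^{-T}.\label{transfer}
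\end{equation}

\emph{No surprising call.} In this case apply the rule of Lemma 1 for $F$ under $\hat P$. Since $\mathbb{E}\hat P(F)\le\varepsilon+\rho$, inequality \eqref{transfer} and Jensen's inequality bound the contribution to the miss probability by $\Lambda(k+1)(\varepsilon+\rho)^{1/(2k+1)}$.

\emph{First surprising call at operation $c$, with output $y$.} Fix the pair $(c,y)$ and consider the first $c-1$ operations under $\hat P$. For $\theta\in\Theta$, define the following sets of histories $h$ at which operation $c$ is a call:
\begin{align*}
A_\theta&=\{h:\hat\pi(y\mid z(h))\le\lambda,\ \theta(y\mid z(h))\ge\gamma\},\\
S_\theta&=\big\{h:\TV\big(\theta(\cdot\mid z(h)),\hat\pi(\cdot\mid z(h))\big)>\lambda\big\}.
\end{align*}
Consider the law that uses $\hat\pi$ before operation $c$ and $\theta$ at operation $c$. On the first $c$ operations it is within $\sqrt\rho$ of $P_\theta(\cdot\mid x_0)$, and hence within $2\sqrt\rho$ of $\hat P$. Its distance from $\hat P$ equals the $\hat P$-average distance between the two kernels at operation $c$. Therefore $\hat P(S_\theta)\le\eta$.

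An array in which every $u$ is witnessed by a history $h_u$ would give the excluded grid, with $\pi_0=\hat\pi$ and $z_u=z(h_u)$. Hence condition (a) of Lemma 2 holds.

If $r\ge2$, report $c$ and the list $J$ of Lemma 2, at most $k(r-1)+1$ operations in all. A miss requires that $c$ be benign. The probability that a benign call at $c$ outputs $y$ while $\pi(y\mid z(h))<\gamma$ is at most $\gamma$. In the remaining case $h\in A_\pi$ and $J$ contains no error. When $\pi\in\Theta$, this has probability at most $2\alpha\Lambda$, by \eqref{transfer} and Lemma 2.

If $r=1$, then $E=\bigcup_\theta A_\theta$ has $\hat P(E)\le\alpha^2$. Apply the rule of Lemma 1 for $E$ when $h\in E$, and report $c$ otherwise. The first case contributes at most $\Lambda(k+1)\alpha^{2/(2k+1)}$. When $\pi\in\Theta$, a miss in the second case requires a benign call with $\pi(y\mid z(h))<\gamma$, and contributes at most $\gamma$.

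\emph{Conclusion.} Put $b=2\alpha$ if $r\ge2$ and $b=(k+1)\alpha^{2/(2k+1)}$ if $r=1$. Summing over $(c,y)$ gives, in every workflow,
\begin{equation}
\mathbb{P}(x\in F,\ \psi\cap I=\varnothing)\le\sqrt\rho+\Lambda(k+1)(\varepsilon+\rho)^{1/(2k+1)}+T|\Y|\,(\gamma+\Lambda b).\label{master}
\end{equation}
Choose $\gamma$ first, which fixes $g$, $\lambda$ and $\Lambda$. Then choose $\alpha$, and finally $n$ and $\varepsilon$. This makes \eqref{master} arbitrarily small and proves Theorem 3.

If $1\le L\le D$, Theorem 2 with $r=L$ bounds $\Risk$ away from zero at horizon $L+1$. Hence $L_k\ge D+1$, and Theorem 1 follows. $\square$

\subsection{Proposition 1}

Put $B=\binom{2k-1}{k}$. For each integer $M\ge B$, let
\[U_M=\prod_{b=1}^m\mathbb{F}_{q_b}^{\,2k-1},\]
viewed as $m$ consecutive blocks of coordinates. Choose the primes $q_b\ge M$ successively, so large that the values of the first $b-1$ blocks admit an injection $\iota_b$ into $\mathbb{F}_{q_b}$. Assign distinct slopes $s_S\in\mathbb{F}_{q_b}$ to the $k$-subsets $S$ of block $b$. For $\beta\in\mathbb{F}_{q_b}^S$ put
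\[A_{b,S,\beta}=\{w\in U_M:\ w_t=s_S\,\iota_b(w)+\beta_t\text{ for all }t\in S\},\]
and call $(b,S)$ the type of this set. Let $\mathcal{Z}$ be the disjoint union of the $U_M$. Let $\Pi$ consist of the zero function and the indicators of all these sets. Distinct sets of the same type are disjoint.

\emph{List size.} Let routine operations draw the coordinates of $w\in U_M$ uniformly and in order. A final call is made at $w$, and the run fails if its output is $1$. In scenario $(b,S)$, draw $\beta$ uniformly, let the truth be the indicator of $A_{b,S,\beta}$, and force the coordinates in $S$ to satisfy its equations. In one further scenario the truth is zero and the call is forced to output $1$.

In every scenario $w$ is uniform and the run fails. Each sound law is within $1/M$ of the law under the zero function, so (A2) holds once $1/M\le\varepsilon$. Meeting every $k$-subset of a block takes $k$ operations. A list of size $km$ therefore misses the error set of at least one of the $mB+1$ scenarios. As in Appendix A.1, the average miss probability is at least $1/(mB+1)-n/M$. Letting $M\to\infty$ gives $L_k\ge km+1$.

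\emph{Rank.} Take a grid of depth $r$ and large width. The mechanisms in a row are distinct. By discarding entries in each row, we may assume that the width is three and that each row consists of indicators of one type. If $y=0$, the first two sets in row $j$ both contain every $z_u$ with $u_j=3$, which contradicts disjointness. Thus $y=1$, and sets from different rows intersect.

Two rows cannot have the same type, since a set from one meets three disjoint sets from the other. Suppose two rows have types $(b,S)$ and $(b,S')$, and fix a set from each. Since $S\cap S'\ne\varnothing$ and $s_S\ne s_{S'}$, the value of $\iota_b$ is constant on their intersection. Membership in any set from an earlier block is then constant on that intersection. No row can therefore come from an earlier block. Consequently only the earliest block represented can supply more than one row, and it supplies at most $B$. Hence $r\le B+m-1$. $\square$

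\subsection{Learnability and Corollary 1}

\emph{Deterministic classes.} Let the Natarajan dimension be $N<\infty$, and let $\hat\pi$ agree with every observed call. Then $\TV(P_{\hat\pi},P_\pi)$ is the probability that a fresh sound trajectory contains a call inconsistent with $\hat\pi$. The class has at most $\Gamma=(2nT|\Y|^2)^N$ restrictions to the contexts of $2n$ trajectories (Natarajan, 1989). Apply the double-sample bound of Blumer et al.\ (1989) to whole trajectories. It shows that the probability of an error above $s$ is at most $2\Gamma\,2^{-ns/2}$. Integration gives (A4), with $\rho_n$ as in Theorem 4.

\emph{Finite pseudo-dimension.} Minimize, to within $1/n$, the empirical mean of
\[\sum_{\text{calls }t}\ \sum_{y}\big(\theta(y\mid z(x_{<t}))-\mathbf{1}\{x_t=y\}\big)^2\]
over $\theta\in\Pi$. For bounded classes of finite pseudo-dimension, empirical squared losses converge uniformly at a distribution-free rate (Anthony and Bartlett, 1999). Applying this for each $(t,y)$ shows that the excess loss $\Delta$ of $\hat\pi$ tends to zero in mean, uniformly over workflows and mechanisms. This excess equals the $P_\pi$-expectation of the sum of $(\hat\pi-\pi)^2$ over calls and outputs. Stepwise coupling and the Cauchy--Schwarz inequality give $\TV(P_{\hat\pi},P_\pi)\le\sqrt{T|\Y|\Delta}$, which proves (A4).

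\emph{Corollary 1.} Suppose $N=\infty$. By the pigeonhole principle, arbitrarily large sets of contexts are shattered using one fixed pair of outputs. Any $g^r$ such contexts carry a grid, so $D=\infty$. Theorem 2 then gives $L_k=\infty$.

Conversely, take a grid of width two and depth $2^m$, with rows indexed by the subsets $j$ of $[m]$. For $l\in[m]$, define $u^{(l)}$ by setting $u^{(l)}_j=1$ exactly when $l\in j$. The mechanisms $\pi_{j1}$ shatter the $m$ contexts $z_{u^{(l)}}$, with output pairs $y$ and $\pi_0(z_{u^{(l)}})$. Thus $N<\infty$ implies $D<\infty$. It also implies (A4), so Theorem 1 applies. This proves the first assertion and (i).

A grid of depth one is a star, and a star of size $g|\Y|$ contains a grid of depth one and width $g$. Hence $D=0$ exactly when the star number is finite, which proves (ii). $\square$

\subsection{Proposition 2 and Corollary 2}

Each class is computed from finitely many parameters by a bounded number of arithmetic operations, comparisons and exponentials. It therefore has finite pseudo-dimension (Anthony and Bartlett, 1999, Chapter 8) and satisfies (A4). In the lower bounds below, scaling up the output weights turns a deterministic grid into a logistic or softmax grid with any strength below one and any positive tolerance. In the upper bounds we use that $\pi_{ji}(y\mid z_u)\le2\lambda$ when $u_j\ne i$.

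\emph{Linear rules.} Put $r=\lfloor d/2\rfloor$, and take distinct unit vectors $e_1,\ldots,e_g$ in the plane. Let $z_u=(e_{u_1},\ldots,e_{u_r})$, padded with a zero if necessary. Let $\pi_{ji}$ test whether the inner product of $e_i$ with the $j$th pair of coordinates exceeds a threshold just below one. Together with the constant rule $\pi_0=0$, this gives $D\ge\lfloor d/2\rfloor$.

Conversely, take a grid of depth $r$ with $2\lambda<\gamma$. After a small shift of thresholds, it gives affine functions $f_{ji}$ that are positive at $z_u$ when $u_j=i$ and negative otherwise. Move $z_{(g,\ldots,g)}$ to the origin. For $i<g$, rescale so that $f_{ji}(z)=\langle w_{ji},z\rangle-1$. Each $u\in[g-1]^r$ then gives a different set of $r$ points $w_{ji}$ that is strictly separated from the others by a hyperplane. Strict separation survives a perturbation into general position.

For fixed $r$ and $d$, a set of $m$ points in general position in $\mathbb{R}^d$ has $O(m^{\lfloor d/2\rfloor})$ subsets of size at most $r$ that can be cut off by a hyperplane (Clarkson and Shor, 1989). Thus $(g-1)^r=O(g^{\lfloor d/2\rfloor})$. Letting $g\to\infty$ gives $r\le\lfloor d/2\rfloor$.

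\emph{Networks.} Take $z_u=u\in[g]^d$. Two ReLU units compute $|z_j-i|$, and later layers can carry this value forward. Let $\pi_{ji}$ give $y$ the logit $\tfrac12-|z_j-i|$, give one other output the logit $0$, and give the rest the logit $-1$. Let $\pi_0$ be the same, except that $y$ has logit $-1$. This is a grid of depth $d$.

Conversely, take a grid of depth $r$ with $2\lambda<\gamma/|\Y|$. For argmax output, let $U_{ji}$ be the set where $\pi_{ji}$ outputs $y$. For softmax output, let it be the set where the logit of $y$ is within $\log(1/\gamma)$ of the largest logit. In both cases $z_u\in U_{ji}$ exactly when $u_j=i$.

A network has boundedly many activation patterns, and under each pattern all preactivations and logits are affine. Membership in $U_{ji}$ is therefore determined by the signs of a bounded number of affine functions, with the bound depending only on the architecture. Since $m$ affine functions on $\mathbb{R}^d$ have $O(m^d)$ sign vectors, $g^r=O(g^d)$. Hence $r\le d$.

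Corollary 2 is trivial for $T=1$. Otherwise apply Theorem 2 with $r=T-1$ and let $\gamma\to1$. $\square$

\subsection{Theorem 4}

Run the audit of Appendix A.4 with $r=2v$, $\gamma=1$ and $\lambda=1/2$, so that $\eta=4\sqrt{\rho_n}$. Its list has size at most $k(2v-1)+1\le2kv$. Because the class is deterministic, \eqref{transfer} holds with $\Lambda=1$. A benign call never produces an output of probability below one, so the term $\gamma$ in \eqref{master} is absent.

It remains to verify condition (b) of Lemma 2, which replaces condition (a). Put
\[\alpha=(17\,Cv^2\eta)^{1/6},\qquad g=\big\lceil\alpha^2/(4v\eta)\big\rceil.\]
If $\alpha\ge1$, the stated bound exceeds one, so assume $\alpha<1$. We have $r(g-1)\eta\le\alpha^2/2$ and $g>4Cv/\alpha^4$. Witnesses of different indices $u$ have contexts in different cells of the $rg$ sets $\{z:\theta_{ji}(z)=y\}$. At most $(2Cvg)^v$ indices are therefore witnessed. Since $v\ge1$,
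\[(2Cvg)^v<\big(\alpha^4g^2/2\big)^v\le\alpha^{2v+2}g^{2v}/2,\]
which is condition (b). Inequality \eqref{master} now gives
\[\Risk\le(k+1)(\varepsilon+\rho_n)^{1/(2k+1)}+\sqrt{\rho_n}+2\,T|\Y|\,\big(68\,Cv^2\sqrt{\rho_n}\big)^{1/6}.\]
The theorem follows from $\rho_n<1$, $T|\Y|\ge2$ and $2\cdot68^{1/6}<4.5$. $\square$

\section*{References}

Alon, N., Gunby, B., He, X., Shmaya, E., and Solan, E. (2022). Identifying the deviator. arXiv:2203.03744.

Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, Cambridge.

\emph{Approximate equilibria in multiplayer Blackwell games}. Preprint, arXiv:2612.40161.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965.

Charikar, M. and Pabbaraju, C. (2023). A characterization of list learnability. In \emph{Proceedings of the 55th Annual ACM Symposium on Theory of Computing}.

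Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421.

Dolich, A., Goodrick, J., and Lippel, D. (2011). Dp-minimality: basic facts and examples. \emph{Notre Dame Journal of Formal Logic}, 52(3):267--288.

El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. \emph{Journal of Machine Learning Research}, 11:1605--1641.

Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2:183--190.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39(1):42--47.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602.

Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

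Natarajan, B. K. (1989). On learning sets and functions. \emph{Machine Learning}, 4:67--97.

Nguyen-Thanh, D., Fang, J., Li, B., Fang, Z., and Du, S. (2026). Can failed trajectories reveal where agents go wrong? Agentic failure attribution without step-level labels. arXiv:2610.13105.

Orchard, W. R., Okati, N., Garrido Mejia, S. H., Bl\"obaum, P., and Janzing, D. (2025). Root cause analysis of outliers with missing structural knowledge. \emph{Advances in Neural Information Processing Systems}. arXiv:2406.05014.

Shelah, S. (2014). Strongly dependent theories. \emph{Israel Journal of Mathematics}, 204:1--83.

Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, Paris.

Wang, P., Li, L., Shao, Z., Xu, R., Dai, D., Li, Y., Chen, D., Wu, Y., and Sui, Z. (2024). Math-Shepherd: verify and reinforce LLMs step-by-step without human annotations. In \emph{Proceedings of the 62nd Annual Meeting of the Association for Computational Linguistics}.

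Yeh, S., Zhu, Y., Deep, S., and Li, S. (2026). Tracing agentic failure from the flow of success. arXiv:2607.12747.

Zhang, S., Yin, M., Zhang, J., Liu, J., Han, Z., Zhang, J., Li, B., Wang, C., Wang, H., Chen, Y., and Wu, Q. (2025). Which agent causes task failures and when? On automated failure attribution of LLM multi-agent systems. In \emph{Proceedings of the 42nd International Conference on Machine Learning}, pp. 76583--76599.

\end{document}
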